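\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathit{SW}}

\begin{document}

\title{A short proof of the welfare bound for deferred acceptance\\ with short lists in balanced tiered markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beyhaghi, Saban and Tardos analyzed deferred acceptance in a large two-tier market where each doctor may list only $K$ hospitals and a high partner is worth $v>1$ times a low one. Their welfare theorem states that equilibrium retains half of the optimal welfare, provided that each tier has as many doctors as hospitals and $v\ge e/(e-1)$. We prove this in a few lines, from a single deviation, for all $K$ and all $v>1$. The argument extends to finite markets with any number of such balanced tiers. Under the original hypotheses, a refinement shows that the worst-case loss at a symmetric equilibrium is exactly a factor $2(e+1)/(2e-1)\approx1.676$. We also give short proofs of the existence and structure parts of their equilibrium theorem. Its uniqueness part is false, as we show by an example with $K=6$ and $v=1.001$.
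\end{abstract}

\section{Introduction}
We consider a clearinghouse that assigns doctors to hospitals by the Gale-Shapley algorithm \cite{GS}, and accepts only a short list from each doctor. A doctor who cannot rank every hospital has to weigh quality against the chance of admission. If too many doctors aim high, positions at the less popular hospitals stay empty, and both sides lose value. How large can this loss be?

Beyhaghi, Saban and Tardos \cite{BST} posed this question for a market with a high and a low tier on each side. They state two main theorems: a description of the symmetric equilibria, and a bound of $2$ on the ratio of optimal to equilibrium welfare. The purpose of this paper is to show that the bound has a very short proof, which needs no information about what the equilibria look like. We treat the equilibrium theorem as well.

\paragraph{Our Results.}
We work in the large market model of \cite{BST}. Lists have length $K$, a low partner is worth $1$, and a high partner is worth $v>1$. A market is \emph{balanced} if each tier contains equally many doctors and hospitals.

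\paragraph{Characterization of Nash Equilibrium.}
Theorem 3.1 of \cite{BST} asserts that a symmetric equilibrium exists, that each type of doctor uses at most two consecutive strategies in it, and that it is unique. Theorem~\ref{thm:eq} derives the first two assertions from one difference formula. The third does not hold. For one of the balanced markets discussed in \cite{BST}, with $K=6$ and $v=1.001$, Proposition~\ref{prop:two} exhibits two symmetric equilibria.

\paragraph{Worst case welfare properties.}
Our main contribution is the proof of Theorem~\ref{thm:main}: in a balanced market, every symmetric equilibrium attains at least half of the optimal welfare. This is Theorem 4.1 of \cite{BST} without the hypothesis $v\ge e/(e-1)$. The whole argument is as follows. Pair each doctor with a hospital of her own tier. Either that hospital gets a doctor of this tier or better, or she could have had the position by listing it first. So in expectation the two together receive at least the value of their tier, whereas in the optimum they receive twice that value.

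For comparison, the proof in \cite{BST} solves the game with $K=1$ and bounds its welfare by calculus. It then passes to general $K$ through a monotonicity result for the equilibrium strategy, an auxiliary game in which only high doctors have long lists, and four lemmas. None of these steps is needed here.

The same deviation gives two more results. Proposition~\ref{prop:finite} proves the factor $2$ in finite balanced markets with any number of tiers, also for asymmetric and correlated equilibria. Theorem~\ref{thm:tight} finds the best constant, $2(e+1)/(2e-1)$, for symmetric equilibria of large balanced two-tier markets with $v\ge e/(e-1)$. Improving the constant was left open in \cite{BST}.

\paragraph{Related Literature.}
The closest work is \cite{BST}, and we know of no other proof of its welfare bound. The model comes from that paper. So does the plan of Section~\ref{sec:eq}, which is to compare neighboring strategies and look for a change of sign; we only streamline it. The large market approximation is due to Arnosti \cite{A16}, who later developed a general Poisson model of stable matching \cite{A22}. Beyhaghi and Tardos \cite{BT} study how limits on applications and interviews affect the size of the matching.

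Bounding welfare by adding up one deviation per player is a standard method, found in Vetta's work on utility games \cite{V} and in Roughgarden's smoothness framework \cite{R}. In our proof the value received by a hospital plays the part that payments play in the smooth mechanisms of Syrgkanis and Tardos \cite{ST}. Charging each optimal pair to its two members is also how one shows that stable matchings are half-optimal when partners value a match equally \cite{ADN,ERS}. That result does not apply directly here, since outcomes with short lists need not be stable for the true preferences. What we add is the observation that the tiers supply a suitable deviation.

Haeringer and Klijn \cite{HK} study equilibria with bounded lists under complete information. Gimbert, Mathieu and Mauras \cite{GMM} prove that symmetric equilibria exist in a general finite model with incomplete information, and give examples with many equilibria. The deviation of listing an intended partner first appears in their Theorem 3.2, under complete information. Their examples of multiplicity are small markets and do not address the uniqueness claim of \cite{BST}.

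\section{Model}\label{sec:model}
Doctors and hospitals belong to tiers $H$ and $L$. There are $d_in$ doctors and $h_in$ hospitals in tier $i$, where $d_i,h_i>0$, and each hospital has one position. In a balanced market we normalize $d_H=h_H=1$ and $d_L=h_L=r$. Everyone prefers the high tier to the low tier, and preferences within a tier are independent and uniformly random. Each doctor lists $K\ge1$ hospitals, hospitals rank all doctors truthfully, and doctor-proposing deferred acceptance determines the matching.

An agent on either side gets value $v_H=v>1$ from a high partner, $v_L=1$ from a low partner, and $0$ if unmatched. The \emph{social welfare} $\SW$ is the total value of all agents, divided by $n$. A pure strategy is a number $k\in\{0,\dots,K\}$: the doctor lists her $k$ favorite high hospitals, followed by her $K-k$ favorite low ones.

\paragraph{Equilibrium analysis.}
As in \cite{BST}, the game is defined by the large market approximation, in which proposals succeed independently and a single doctor cannot affect the success probabilities. Let the \emph{load} $\lambda_{ij}$ be the mean number of proposals that a tier $j$ hospital receives from tier $i$ doctors. The hospital receives no such proposal with probability $e^{-\lambda_{ij}}$. High doctors have priority, so the fraction of tier $j$ hospitals available to tier $i$ doctors is $\alpha_{ij}$, where $\alpha_{Hj}=1$ and $\alpha_{Lj}=e^{-\lambda_{Hj}}$. The fraction that end up with a tier $i$ doctor is $\alpha_{ij}(1-e^{-\lambda_{ij}})$. Dividing by the load gives the success probability of one proposal:
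\begin{equation}\label{eq:p}
p_{ij}=\alpha_{ij}\,\varphi(\lambda_{ij}),\qquad\text{where}\quad
\varphi(\lambda)=\frac{1-e^{-\lambda}}{\lambda}=\int_0^1e^{-\lambda u}\,du .
\end{equation}
Here $\varphi(0)=1$, the function $\varphi$ is strictly decreasing, and $\varphi(\lambda)\ge e^{-\lambda}$.

Fix a tier $i$ of doctors, and write $s=1-p_{iH}$ and $t=1-p_{iL}$, so that $s,t\in[0,1)$. With the convention $0^0=1$, strategy $k$ has expected value
\begin{equation}\label{eq:f}
f_i(k)=v(1-s^k)+s^k(1-t^{K-k}).
\end{equation}
A doctor proposes to a listed hospital only after all earlier ones have rejected her. So if the tier $i$ doctors draw $k$ from a common distribution, their loads satisfy
\begin{equation}\label{eq:load}
h_H\lambda_{iH}=d_i\,\E\Big[\sum_{m=0}^{k-1}s^m\Big],\qquad
h_L\lambda_{iL}=d_i\,\E\Big[s^k\sum_{m=0}^{K-k-1}t^m\Big].
\end{equation}
This is the fixed point equation (1) of \cite{BST}, written out for both tiers and for mixed strategies. Multiplying by $p_{iH}$ and $p_{iL}$ gives an equivalent form, which counts the matches from both sides:
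\begin{equation}\label{eq:count}
h_H\alpha_{iH}(1-e^{-\lambda_{iH}})=d_i\,\E[1-s^k],\qquad
h_L\alpha_{iL}(1-e^{-\lambda_{iL}})=d_i\,\E[s^k(1-t^{K-k})].
\end{equation}
A \emph{symmetric equilibrium} consists of one distribution for each tier $i$ of doctors, supported on the maximizers of $f_i$ at the resulting loads.

The loads are well defined. The first equation of \eqref{eq:load} has a solution $\lambda_{iH}\ge0$ because its right side is continuous and lies in $[0,d_iK]$. There is only one, since in \eqref{eq:count} the left side strictly increases with $\lambda_{iH}$ and the right side does not increase. Once $s$ is known, the same reasoning determines $\lambda_{iL}$. Being the unique solution of continuous equations in a fixed compact set, the loads depend continuously on the distribution of $k$.

\section{Existence and Structure of Equilibrium}\label{sec:eq}
The market need not be balanced in this section. The welfare proofs in Section~\ref{sec:eff} do not depend on it.

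\begin{theorem}\label{thm:eq}
Every large two-tier market has a symmetric equilibrium. In any symmetric equilibrium, each tier of doctors uses either one strategy $k$, or two consecutive strategies $k$ and $k+1$.
\end{theorem}

Low doctors do not affect high doctors. We can therefore treat the high tier first and the low tier second, each time with $\alpha_{iH}$ and $\alpha_{iL}$ fixed. The theorem then follows from two lemmas about a single tier $i$. Both rest on the following consequence of \eqref{eq:f}: for $0\le k<K$,
\begin{equation}\label{eq:D}
f_i(k+1)-f_i(k)=s^kD_k,\qquad\text{where}\quad D_k=(v-1)(1-s)-(s-t)\,t^{K-k-1}.
\end{equation}

\begin{lemma}[Structure]\label{lem:structure}
If $D_k\le0$, then $D_m<0$ for all $k<m<K$. In equilibrium, $f_i$ has either one maximizer or two consecutive ones.
\end{lemma}
\begin{proof}
The first term of $D_k$ is a positive constant. If $D_k\le 0$ and $k\le K-2$, then the subtracted term is positive, and so $0<t<1$. Each increase of $k$ divides that term by $t$, which proves the first claim. The second claim follows from \eqref{eq:D} as long as $s>0$. If $s=0$ in equilibrium, then $f_i(1)=v>f_i(0)$, so every doctor lists a high hospital. But then $\lambda_{iH}>0$ and $s>0$, a contradiction.
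\end{proof}

\begin{lemma}[Existence]\label{lem:existence}
For any $\alpha_{iH},\alpha_{iL}\in(0,1]$, the tier $i$ doctors have an equilibrium distribution.
\end{lemma}
\begin{proof}
For $X\in[0,K]$, let the doctors randomize between $\lfloor X\rfloor$ and $\lceil X\rceil$ with mean $X$. The resulting value $D_k(X)$ of $D_k$ is continuous in $X$. Let $k$ be the least integer in $\{0,\dots,K-1\}$ with $D_k(k)\le0$, and let $k=K$ if there is none. If $k=0$ or $D_{k-1}(k)\ge0$, the first part of Lemma~\ref{lem:structure} shows that $k$ is a best response at $X=k$. Otherwise $D_{k-1}(k-1)>0>D_{k-1}(k)$, so $D_{k-1}(X)=0$ for some $X\in(k-1,k)$. By the same lemma, both $k-1$ and $k$ are best responses at this $X$.
\end{proof}

\section{Equilibrium Efficiency}\label{sec:eff}
From now on the market is balanced. The benchmark, {\sc optimum}, matches every agent within her own tier, as deferred acceptance does with full lists. Its welfare is $2(v+r)$. No matching does better, because a matched agent of tier $i$ gives exactly $v_i$ to her partner.

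\begin{theorem}\label{thm:main}
In a large balanced two-tier market with any $K\ge1$ and $v>1$, every symmetric equilibrium has $\SW\ge v+r$, which is half the welfare of {\sc optimum}.
\end{theorem}
\begin{proof}
Fix a tier $i$. Let $z=\alpha_{ii}e^{-\lambda_{ii}}$ be the fraction of its hospitals that get no doctor of tier $i$ or better. The average value of a tier $i$ hospital is at least $v_i(1-z)$.

A tier $i$ doctor can list only hospitals of tier $i$. Her first proposal then succeeds with probability $p_{ii}=\alpha_{ii}\varphi(\lambda_{ii})\ge z$. Her expected value in equilibrium is therefore at least $v_iz$.

These two bounds add up to $v_i$. The high tier has mass $1$ on each side and the low tier has mass $r$ on each side, so $\SW\ge v+r$.
\end{proof}

This completes the proof of the welfare theorem of \cite{BST}. The rest of the section gives two extensions.

\paragraph{Finite markets.}
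The argument does not rely on the approximation. Consider a finite market with any number of tiers, of values $v_1>v_2>\dots>0$, where tier $i$ has $n_i$ doctors and $n_i$ hospitals. Each hospital strictly ranks all doctors, with better tiers first. The optimal total value is $2\sum_in_iv_i$. We use one classical fact \cite{MW,GI}: for given lists, the outcome of deferred acceptance is the same for every order in which the free doctors propose.

\begin{proposition}\label{prop:finite}
In such a market, let the hospitals' rankings and the doctors' lists, of length at most $K$ where $K\ge1$, have any joint distribution. Suppose that no doctor can increase her expected value by always submitting one fixed list. Then the expected total value is at least $\sum_in_iv_i$.
\end{proposition}
\begin{proof}
Pair the doctors with the hospitals within each tier, and consider a pair $(d,h)$ of tier $i$. Run the algorithm without $d$ until it stops, and then let $d$ enter. Let $A$ be the event that $h$ holds a doctor of tier $i$ or better when $d$ enters. Hospitals only trade up, so the expected value of $h$ is at least $v_i\Pr[A]$.

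Suppose $d$ switches to a fixed list that starts with $h$. This does not affect $A$. If $A$ fails, then $h$ accepts $d$ and releases at most one doctor, whose tier is worse than $i$. Such a doctor can only displace doctors whose tier is also worse than $i$. All later proposals thus come from these tiers, and $d$ keeps $h$. By hypothesis, the expected value of $d$ before switching is then at least $v_i(1-\Pr[A])$. Adding the two bounds and summing over the pairs proves the claim.
\end{proof}

The hypothesis holds at every Nash, Bayes-Nash and coarse correlated equilibrium of the doctors' game.

\paragraph{The exact constant.}
We return to the large two-tier market. The assumption $v\ge e/(e-1)$ of \cite{BST}, which we have not used so far, yields a sharp bound.

\begin{theorem}\label{thm:tight}
In a large balanced two-tier market with $K\ge1$ and $v\ge e/(e-1)$, every symmetric equilibrium attains at least a fraction $\frac{2e-1}{2(e+1)}\approx0.597$ of the welfare of {\sc optimum}. No larger constant is valid for all such markets, even among those with $K=1$.
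\end{theorem}

The assumption on $v$ makes the high doctors fill at least a $1-1/e$ fraction of the high hospitals, and the low doctors are handled by the same deviation as before. The proof is in Appendix~\ref{app:tight}.

\section{Properties of Equilibria}\label{sec:prop}
Our welfare bounds cover all symmetric equilibria. This matters because there can be more than one.

\begin{proposition}\label{prop:two}
The large balanced market with $r=1$, $K=6$ and $v=1.001$ has a symmetric equilibrium in which all high doctors play $k=2$, and another in which they all play $k=3$.
\end{proposition}

The equilibrium with $k=3$ is the one reported in Section 5 of \cite{BST}. We verify both in Appendix~\ref{app:two}. The cause is an effect that is also described in that section. When the other high doctors list more high hospitals, fewer of them reach the low tier. Low hospitals become easier to get, and a doctor needs fewer of them as insurance. Here the effect is strong enough to make each of the two choices self-enforcing.

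\paragraph{Remark.}
Uniqueness in \cite{BST} rests on the claim that a function $g(X)$, which equals $D_{\lfloor X\rfloor}(X)$ in our notation, is decreasing. In this example $D_2(2)<0<D_2(3)$, so $g$ passes from negative to positive on the interval $[2,3)$.

\section{Conclusion}
In a balanced tiered market, the factor $2$ bound follows from one option that every doctor has, namely to put a hospital of her own tier first. Neither the list length nor the form of the equilibrium enters the proof. Two questions remain for the large two-tier model. We have not determined the exact worst-case ratio when $1<v<e/(e-1)$, nor the set of parameters for which the symmetric equilibrium is unique.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
Let $c=(2e-1)/(e+1)$. Then $1<c<6/5$ and
\begin{equation}\label{eq:c}
2(1-1/e)=c+(c-1)/e .
\end{equation}
We must show that $\SW\ge c(v+r)$, and that $c$ cannot be increased.

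\paragraph{The bound.}
Write $\alpha=e^{-\lambda_{HH}}$, $\beta=e^{-\lambda_{HL}}$ and $y=\lambda_{LL}$. Let $b\le\alpha$ be the mass of high hospitals matched to low doctors. Summing over the four kinds of matches gives
\begin{equation}\label{eq:sw}
\SW=2v(1-\alpha)+(v+1)b+(v+1)r(1-\beta)+2r\beta y\varphi(y).
\end{equation}

First, $\lambda_{HH}\ge1$. Otherwise $f_H(K)\ge v\varphi(\lambda_{HH})>v(1-1/e)\ge1\ge f_H(0)$, so no high doctor plays $k=0$, and \eqref{eq:load} gives $\lambda_{HH}\ge1$ after all. Hence $b\le\alpha\le1/e$, and by \eqref{eq:c},
\[
2v(1-\alpha)+vb\ \ge\ cv+(c-1)v/e+vb\ \ge\ cv+c\,vb .
\]

Second, the low doctors receive $vb+r\beta y\varphi(y)$ in total, and each of them can secure $\beta\varphi(y)$ by playing $k=0$. Therefore $vb\ge r\beta\varphi(y)(1-y)^+$, where $x^+=\max\{x,0\}$. Substituting both estimates in \eqref{eq:sw}, and using $v+1>c$, we get
\[
\SW\ \ge\ cv+cr(1-\beta)+r\beta\,\varphi(y)\big(c(1-y)^++2y\big).
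\]

It remains to check that $\varphi(y)\big(c(1-y)^++2y\big)\ge c$. Equality holds at $y=0$. For $y\ge1$ the left side is $2(1-e^{-y})$, which exceeds $c$ by \eqref{eq:c}. For $0<y<1$, the inequalities $e^y-1\ge y+y^2/2$, $(1+y/2)(1-y/3)\ge1$ and $c<6/5$ give, in turn,
\[
\frac1{\varphi(y)}=y+\frac{y}{e^y-1}\le y+\frac1{1+y/2}\le1+\frac{2y}3\le\frac{c(1-y)+2y}{c}.
\]

\paragraph{Tightness.}
We use an equilibrium from the case $K=1$ in Section 4 of \cite{BST}. Let $v=e/\varphi(r)\ge e$, and let every doctor list one high hospital. Then $\lambda_{HH}=1$, $\lambda_{LH}=r$, and the low hospitals receive no proposals. This is an equilibrium, because
\[
f_H(1)=v(1-1/e)>1=f_H(0),\qquad f_L(1)=v\varphi(r)/e=1=f_L(0).
\]
Its welfare is $2v(1-1/e)+r+(1-e^{-r})/e$. As $r\to\infty$ we have $v/r\to e$, and so $\SW/(v+r)\to(2e-1)/(e+1)=c$. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
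Let all high doctors play $k\in\{2,3\}$. It suffices to show that $D_{k-1}>0>D_k$ at the resulting values of $s$ and $t$. Indeed, $k$ is then a best response by Lemma~\ref{lem:structure}, and Lemma~\ref{lem:existence} supplies a strategy for the low doctors.

\paragraph{Bounds on $s$.}
By \eqref{eq:load} and \eqref{eq:count}, $\lambda_{HH}=1+\dots+s^{k-1}$ and $e^{-\lambda_{HH}}=s^k$. So $s$ is the zero of the decreasing function $k\ln(1/s)-(1+\dots+s^{k-1})$. We have
\begin{align*}
2\ln(1/0.475)&>1.488>1.475, & 2\ln(1/0.48)&<1.468<1.48,\\
3\ln(1/0.54)&>1.848>1.8316, & 3\ln(1/0.55)&<1.794<1.8525.
\end{align*}
Thus $0.475<s<0.48$ for $k=2$, and $0.54<s<0.55$ for $k=3$.

\paragraph{Bounds on $t$.}
Put $\mu=\lambda_{HL}$ and $F=s^k$. The quantity $t=\int_0^1(1-e^{-\mu u})\,du$ increases with $\mu$ and satisfies $\mu/2-\mu^2/6\le t\le\mu/2$. Equation \eqref{eq:load} gives $\mu\ge F(1+t+t^2)$, since $K-k\ge3$. Equation \eqref{eq:count} gives $1-e^{-\mu}\le F$, and so $\mu\le e^\mu-1\le F/(1-F)$.

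For $k=2$ we have $0.2256<F<0.2304$. Hence $0.2256<\mu<0.3$ and $0.1<t<0.15$. It follows that $\mu>0.2256\cdot1.11>0.25$, which improves the lower bound to $t>0.114$.

For $k=3$ we have $0.15<F<1/6$. Hence $0.15<\mu<0.2$ and $0.07<t<0.1$.

\paragraph{The signs.}
For $m\ge2$, the product $(s-t)t^m$ increases in both variables on the region $0<t<2s/3$, which contains the ranges above. For $k=2$, formula \eqref{eq:D} therefore gives
\begin{align*}
D_1&>0.00052-(0.48-0.15)(0.15)^4>0.00052-0.00017>0,\\
D_2&<0.000525-(0.475-0.114)(0.114)^3<0.000525-0.000534<0.
\end{align*}
For $k=3$ it gives
\begin{align*}
D_2&>0.00045-(0.55-0.1)(0.1)^3=0,\\
D_3&<0.00046-(0.54-0.07)(0.07)^2<0.00046-0.0023<0.
\end{align*}
In both cases $D_{k-1}>0>D_k$, as required. \qed

\end{document}
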